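# Global Tuning of Per-Party Ridge Penalties by Retraining: Sharp Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order bilevel methods for vertical federated learning, such as BAMBI, tune one regularization coefficient per party by retraining at randomly perturbed coefficients. They aim at stationary points. We determine what it costs to reach an $\epsilon$-optimal validation loss in the same way. Our lower level is ridge regression with $l$ parties, normalized data, arbitrarily many features, and coefficients in a fixed interval. The tuner knows a smooth validation objective, sees exactly trained models, and pays only for training runs.

Let $k=\ln(1/\epsilon)/\ln(1/r)$, where $r<1$ is an explicit function of the interval. When $k\to\infty$ and $\ln k=o(\ln l)$, the worst-case number of runs is $l^{(1+o(1))k}$ for deterministic tuners and $l^{(1/2+o(1))k}$ for randomized ones. Random perturbations therefore save a square root and no more. The lower bounds hold for convex validation objectives, and even when every run also returns the exact Jacobian. For least-squares validation, we place the randomized exponent between $k/4$ and $k/2$.

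## 1 Introduction

In vertical federated learning, $l$ parties hold different features of the same samples. Giving each party its own regularization coefficient leads to a bilevel problem, which is Problem 2 in the BAMBI paper (Anonymous). BAMBI avoids the Hessian blocks that couple different parties' features. It retrains at Gaussian perturbations of the coefficients and estimates the Jacobian from differences of trained models. This estimator also appears in Sow et al. (2021) and adapts Nesterov & Spokoiny (2017).

The guarantees stated for these methods concern stationarity, as do recent bilevel lower bounds (Gu et al., 2026; Zhang et al., 2026). The purpose of tuning, however, is a small validation loss, and this loss is nonconvex in the coefficients. A single ridge coefficient can be tuned globally in polynomial time under squared validation loss (Sharma, 2026). We ask how many retrainings global tuning takes when there are many parties.

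The closest earlier work concerns parametric linear equations. Their solutions have geometrically convergent Taylor series (Cohen et al., 2011; Bachmayr & Cohen, 2015). Combined with the Cayley transform used by Eyre & Milton (1999), this gives a deterministic tuner with $l^{k+O(1)}$ runs. Bachmayr and Cohen also show that Taylor bounds can be far from optimal for special geometries. For our problem we know of no better earlier upper bound, and of no superpolynomial lower bound.

Our contributions hold in the model of Section 2, for $k\to\infty$ and $\ln k=o(\ln l)$.

- We construct instances with convex validation objectives on which randomized tuners need $l^{(1/2-o(1))k}$ runs, even with exact Jacobians. Thus no Jacobian estimator makes this kind of tuning polynomial in $l$ and $1/\epsilon$. When both levels are least squares, we prove a lower bound of $l^{(1/4-o(1))k}$.
- We give a tuner with $l^{(1/2+o(1))k}$ runs, the square root of the Taylor bound. It uses one nonadaptive batch of Gaussian perturbations around a single point.
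- We show that this saving requires randomness. Deterministic tuners need $l^{(1-o(1))k}$ runs, even for the squared loss on one validation sample.

Several ingredients have precedents. The algorithm combines a control variate with the adjoint-weighted residual correction of Pierce & Giles (2000), using the adjoint of a fitted surrogate. Gains from randomization are known for uniform approximation from general linear measurements (Mathé, 1991; Krieg et al., 2024), but training runs do not provide such measurements. Our deterministic adversary follows Nemirovski & Yudin (1983) and the obstruction to adjoint-free recovery in Boullé et al. (2024). The hard instance borrows Hadamard addressing from Bernstein & Vazirani (1997). The stopped likelihood ratios are in the spirit of Simchowitz et al. (2018).

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. For $x,z\in\mathbb R^l$, the matrices $X,Z$ multiply the block of party $m$ by $x_m,z_m$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the interval $[\gamma,\Gamma]$ below, and may change from line to line.

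## 2 Problem Formulation

Fix $0<\gamma<\Gamma<\infty$. Party $m$ holds the columns $A_m$ of the design matrix $A=[A_1,\dots,A_l]$, and $b$ is the label vector. With squared loss and ridge penalties, the tuning problem is

$$
\begin{aligned}
&\min_{x\in[\gamma,\Gamma]^l}F(x):=f(y^*(x)),\\
&\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^q}\ \frac12\Big\|\sum_{m=1}^l A_my_m-b\Big\|^2+\frac12\sum_{m=1}^l x_m\|y_m\|^2 .
\end{aligned}\tag{1}
$$

**Assumption 1.** $\|A\|\le1$, $\|b\|\le 1$, $\|\nabla f(0)\|\le1$, and $\nabla f$ is $1$-Lipschitz.

A *tuner* knows $f$ and the block dimensions, but not $A$ or $b$. A *run* at $x\in[\gamma,\Gamma]^l$ returns $y^*(x)$. The tuner chooses its runs adaptively, may compute without limit, and must output $\hat x$ with $F(\hat x)\le\min F+\epsilon$.

Let $N_{\rm det}(l,\epsilon)$ be the least number of runs with which a deterministic tuner succeeds on all instances satisfying Assumption 1, of all dimensions. Define $N_{\rm ran}(l,\epsilon)$ likewise for randomized tuners with success probability $2/3$. Our bounds use

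$$
\kappa=\frac{\Gamma(1+\gamma)}{\gamma(1+\Gamma)},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad k=\frac{\ln(1/\epsilon)}{\ln(1/r)} .
$$

For large $\kappa$, $k$ is about $\frac12\sqrt\kappa\,\ln(1/\epsilon)$.

## 3 Proposed Algorithm

**A Power Series for the Trained Model:** We first change coordinates. Let $H=A^\top A$ and

$$
\theta=\sqrt{\frac{\gamma\Gamma}{(1+\gamma)(1+\Gamma)}},\qquad z_m=\frac1r\cdot\frac{\theta(1+x_m)-x_m}{\theta(1+x_m)+x_m},\qquad \omega(t)=\frac{\theta(1-t)-t}{\theta(1-t)+t}.
$$

The map $x\mapsto z$ is a bijection onto $[-1,1]^l$, and we use $x$ and $z$ interchangeably. The function $\omega$ is a decreasing bijection from $[0,1]$ to $[-1,1]$.

**Lemma 1.** *Under Assumption 1, let $U=\omega(H)$ and $w=2\theta(\theta(I-H)+H)^{-1}A^\top b$. Then $\|U\|\le1$, $\|w\|\le2$, and*

$$
y^*=D(z)\zeta(z),\qquad \zeta(z)=(I-rUZ)^{-1}w=\sum_{j\ge0}r^j\zeta_j(z),\qquad \zeta_j(z)=(UZ)^jw .\tag{2}
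$$

*Here $D(z)=((1-\theta)I+(1+\theta)rZ)/(2\theta)$ is invertible and has norm at most $1/\theta$. Moreover, $F$ is $C$-Lipschitz in $z$ for the norm $\|\cdot\|_\infty$.*

For $j\ge1$ put $\xi_j(z)=Z\zeta_{j-1}(z)$, so that $\zeta_j=U\xi_j$. Both are homogeneous polynomials of degree $j$ on $\mathbb R^l$, with norm at most $2\|z\|_\infty^j$.

**Higher-Order Differences:** To *probe* a direction $u\in\mathbb R^l$ to order $K$, run at $z=t\mu u$ for $t=0,\dots,K$. By (2), inverting a Vandermonde matrix recovers $\zeta_1(u),\dots,\zeta_K(u)$ with error $O(\mu)$, where the constant depends only on $r$, $K$ and $u$. The run at $t=0$ gives $w$ exactly. We describe the algorithm with exact probes. Appendix A.2 shows that a small positive $\mu$ suffices.

Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$. Put $W_j(u,z)=\|z\|^j\,\mathrm{He}_j(\langle u,z\rangle/\|z\|)/j!$, with $W_j(u,0)=0$. For $u\sim\mathcal N(0,I)$ and any homogeneous polynomial $P$ of degree $j\ge1$, Gaussian integration by parts gives

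$$
\mathbb E[P(u)W_j(u,z)]=P(z),\qquad \mathbb E\,W_j(u,z)^2=\|z\|^{2j}/j! .\tag{3}
$$

The case $j=1$ is the identity behind BAMBI's Jacobian estimator.

**Fit, Then Correct:** Half of the probes fit a surrogate that predicts $y^*$ to accuracy about $\sqrt\epsilon$. At that accuracy $f$ can be linearized. The other half estimate the remaining linear term through (3).

**Algorithm 1.** *Input:* integers $h,Q,B$ and a finite set $\mathcal Z\subset[-1,1]^l$. Put $K=2h$.

1. Draw $u_1,\dots,u_{2Q}$ independently from $\mathcal N(0,I_l)$, and probe each to order $K$.
2. Choose $\hat U$ with $\|\hat U\|\le1$ and $\hat U\xi_j(u_i)=\zeta_j(u_i)$ for all $i\le Q$ and $1\le j\le K$.
3. For $z\in\mathcal Z$ and $i>Q$, compute
$$\hat y(z)=D(z)(I-r\hat UZ)^{-1}w,\qquad a(z)=(I-r\hat UZ)^{-\top}D(z)\nabla f(\hat y(z)),$$
$$S_i(z)=\sum_{j=1}^K r^j\,W_j(u_i,z)\,\big\langle a(z),\ \zeta_j(u_i)-\hat U\xi_j(u_i)\big\rangle .$$
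4. Form $B$ disjoint groups of $\lfloor Q/B\rfloor$ values $S_i(z)$. Let $\hat F(z)$ be $f(\hat y(z))$ plus the median of the group means.
5. Output a minimizer of $\hat F$ over $\mathcal Z$.

## 4 Theoretical Analysis

This section states the results. Complete proofs are in the Appendix.

### 4.1 Upper Bounds

**Proof Sketch:** The weights $W_j$ multiply the variance by about $l^K$. The fit divides it by about $Q$, and averaging divides it by $Q$ again. Hence $Q\approx l^{K/2}$ is enough. The next lemma describes what the fit achieves.

**Lemma 2.** *Let $Q\ge l^h$, $\Delta=U-\hat U$, $L^2=2\ln(8l\cdot 9^K)$ and $\lambda=64L^{2K}\ln(10Kl^K)/Q$. With probability at least $9/10$ over $u_1,\dots,u_Q$:*

*(a) $\Delta\xi_j(z)=0$ for all $z$ and all $j\le h$;*

*(b) $\mathbb E_{u\sim\mathcal N(0,I)}\langle a,\Delta\xi_j(u)\rangle^2\le8\lambda\|a\|^2$ for all vectors $a$ and all $j\le K$.*

**Theorem 1.** *There is $C=C(\gamma,\Gamma)$ such that, for $k\ge C$ and $l\ge8k$,*

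$$
N_{\rm det}(l,\epsilon)\le l^{\,k+C},\qquad N_{\rm ran}(l,\epsilon)\le\big(Cl(k+\ln l)\big)^{k/2+C}.
$$

*Both tuners choose all their runs before seeing any answer.*

### 4.2 Lower Bounds

**Proof Sketch:** We arrange the parties in $J$ layers of $n$ parties each. Every layer shrinks a signal by the factor $r$ and multiplies the number of orthogonal directions it can take by $n-1$. The signal ends at one last party, whose features we rotate in secret. The validation objective rewards many directions. One of them is planted near a reachable signal, and the rest are decoys.

**Lemma 3.** *Let $n\ge4$ be a power of two, $J\ge1$, $Jn+1\le l$, and $0<\eta\le\eta_0(\gamma,\Gamma)$. Put*

$$d=(n-1)^J,\qquad \rho=\frac{(1-\theta)r^J}{4},\qquad C_1=\frac{4}{(1-r)(1-\theta)}.$$

*There are data with $\|A\|,\|b\|\le1$, a group $y_\circ$ of $d$ coordinates owned by one party, and a linear form $\Lambda$ of norm at most $1$ in the other coordinates, such that $\psi(x):=y_\circ^*(x)$ satisfies:*

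*(a) $\|\psi(x)\|\le C_1\rho$ for all $x$;*

*(b) $\psi(x^s)=\rho\phi_s$ for some points $x^1,\dots,x^d$ and some orthonormal basis $\phi_1,\dots,\phi_d$;*

*(c) $\big|\Lambda(y^*(x))-\eta\|\psi(x)\|^2\big|\le\eta^2\|\psi(x)\|^2/\gamma$ for all $x$.*

Part (c) is what lets us keep $f$ convex. The next two lemmas concern an unknown linear isometry $O$ defined on $\mathbb R^d$. A *strategy* adaptively chooses orthonormal queries $p_1,\dots,p_T$ and receives the answers $Op_t$. In both lemmas $\nu\in(0,1)$ is arbitrary, $c_\nu>0$ depends only on $\nu$, and $d$ is sufficiently large in terms of $\nu$.

**Lemma 4.** *There is a joint distribution of an orthogonal $d\times d$ matrix $O$, an index $s$, and unit vectors $v_1,\dots,v_M$ with the following property. For every strategy that sees $v_1,\dots,v_M$ and makes $T\le c_\nu d$ queries, with probability at least $1/2$,*

$$\max_i\langle v_i,O\phi_s\rangle\ge3/4\qquad\text{and}\qquad\max_i\|\Pi v_i\|\le\nu ,$$

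*where $\Pi$ projects onto the span of the answers.*

**Lemma 5.** *There is a joint distribution of an isometry $O=(O_1,O_2):\mathbb R^d\to\mathbb R^d\oplus\mathbb R^d$ and an index $s$ with the following property. For every strategy with $T\le c_\nu\sqrt d$ queries, with probability at least $1/2$, we have $\|O_1\phi_s\|\ge1/10$ and $\|O_1p\|\le\nu\|p\|$ for all $p$ in the span of the queries.*

**Theorem 2.** *There is $C=C(\gamma,\Gamma)$ such that the following hold for $k\ge C$ and $l\ge8k$.*

*(a) $N_{\rm ran}(l,\epsilon)\ge\big(\frac l{4k}\big)^{k/2-C}$, even when $f$ is convex.*

*(b) When $f$ is a least-squares loss, randomized tuners still need $\big(\frac l{4k}\big)^{k/4-C}$ runs.*

*(c) $N_{\rm det}(l,\epsilon)\ge\big(\frac l{4k}\big)^{k-C}$, even when $f$ is the squared loss on one validation sample.*

**Corollary 1.** *Fix $\gamma$ and $\Gamma$. If $k\to\infty$ and $\ln k=o(\ln l)$, for example if $\epsilon=1/l$, then*

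$$N_{\rm det}(l,\epsilon)=l^{(1+o(1))k},\qquad N_{\rm ran}(l,\epsilon)=l^{(1/2+o(1))k}.$$

### 4.3 Consequences for Zeroth-Order Bilevel Methods

**Remark 1 (Exact Jacobians and inexact training).** The proof of Theorem 2 simulates a run by the single query $O\psi(x)$. The exact Jacobian takes $l$ further queries $O\,\partial_m\psi(x)$. So Theorem 2, with its bounds divided by $l+1$, holds when runs also return exact Jacobians and hypergradients. Corollary 1 is unchanged.

Theorem 2 also bounds the number of gradient steps in BAMBI's warm-started inner loop, initialized at zero. By induction, each minibatch iterate is the corresponding iterate of the known unrotated instance, with $O$ applied to $y_\circ$. It therefore costs one query.

**Remark 2 (Stationarity is cheap).** We have $\partial F/\partial x_m=-\langle y_m^*,v_m\rangle$, where $v=(H+X)^{-1}\nabla f(y^*)$ and $\|y^*\|,\|v\|\le C$. For small $c$, the parties with $\|y_m^*\|\le c\epsilon$ together contribute at most $\epsilon/8$ to the gradient norm. There are only $O(\epsilon^{-2})$ other parties, and each needs one finite difference. Since $F$ is $C$-smooth and varies by at most $C$, projected gradient descent reaches a gradient mapping of norm at most $\epsilon$ in $O(\epsilon^{-4})$ runs, whatever $l$ is.

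**Remark 3 (Dimension).** The hard instances have $O(d+l)$ features, which is quasi-polynomially many. This is unavoidable, because $q+1$ runs always suffice. Once $w$ is known, each run reveals $U$ on the vector $Z\zeta(z)$. Fit a contraction $\hat U$ to these observations and put $\hat\zeta(z)=(I-r\hat UZ)^{-1}w$. If $Z\hat\zeta(z)$ lies in the span of the observed vectors for every $z$, then $\hat\zeta=\zeta$. Otherwise a run at an offending $z$ enlarges the span.

## 5 Conclusion and Discussion

For per-party ridge penalties, retraining at random perturbations can certify far more than stationarity: it finds a nearly optimal validation loss. In the regime of Corollary 1 this takes $l^{(1/2+o(1))k}$ runs, and neither adaptivity nor exact Jacobians lower the exponent.

The results have three limits.

- They count runs only. Algorithm 1 needs high-precision training and searches an exponentially large grid.
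- The sharp randomized lower bound uses a convex objective that is not quadratic and has a very large description. The gap between $k/4$ and $k/2$ for least-squares validation remains open.
- The lower bounds do not cover methods that inspect the training features or insert validation gradients into the training problem.

## References

Anonymous. BAMBI: Vertical federated bilevel optimization with privacy-preserving and computation efficiency. Manuscript under double-blind review.

M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117, 2015.

E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.

N. Boullé, D. Halikias, S. Otto, and A. Townsend. Operator learning without the adjoint. arXiv:2401.17739, 2024.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.*, 2011.

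D. Eyre and G. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*, 1999.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 1991.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.

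D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

D. Sow, K. Ji, and Y. Liang. On the convergence theory for Hessian-free bilevel algorithms. arXiv:2110.07004, 2021.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

## A Appendix: Complete Proofs

We use the following standard facts.

- **(F1)** A polynomial $P$ of degree at most $j$ in independent standard Gaussians satisfies $\mathbb EP^4\le9^j(\mathbb EP^2)^2$ (O'Donnell, 2014).
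- **(F2)** Let $M_1,\dots,M_Q$ be i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$. Then $\sum_iM_i\succeq\frac Q2I$ except with probability $ne^{-Q/(8R)}$ (Tropp, 2012).
- **(F3)** Every subset of the unit ball of $\mathbb R^d$ has a $t$-net of size at most $(1+2/t)^d$. A $1$-Lipschitz function of a uniform unit vector exceeds its mean by $t$ with probability at most $2e^{-c_0dt^2}$, where $c_0>0$ is absolute. A standard Gaussian $d\times d$ matrix has norm at most $3\sqrt d$ with probability $1-o(1)$ (Vershynin, 2018).

### A.1 Proof of Lemma 1

Write $y=y^*$ and define $\zeta=(\theta(I+X)+X)y$. By the definition of $z$, $rZ\zeta=(\theta(I+X)-X)y$. Thus

$$\zeta+rZ\zeta=2\theta(I+X)y,\qquad\zeta-rZ\zeta=2Xy .$$

Substituting into $y=(I+X)y-Xy$ gives $y=D(z)\zeta$, with $D(z)=(\theta(I+X)+X)^{-1}$.

The normal equation $(H+X)y=A^\top b$ can be written as $H(I+X)y+(I-H)Xy=A^\top b$. Hence

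$$H(\zeta+rZ\zeta)+\theta(I-H)(\zeta-rZ\zeta)=2\theta A^\top b,$$

which rearranges to $\zeta=rUZ\zeta+w$. The norm bounds follow from $0\preceq H\preceq I$ and $\theta(I-H)+H\succeq\theta I$.

Finally, $\zeta(z)-\zeta(z')=(I-rUZ)^{-1}rU(Z-Z')\zeta(z')$. So $y^*$ is bounded by $C$ and is $C$-Lipschitz for $\|\cdot\|_\infty$. Since $\|\nabla f(y)\|\le1+\|y\|$, $F$ is $C$-Lipschitz too. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Lemma 2.** Step 2 is feasible, because $U$ is a solution.

(a) The symmetric $j$-tensors over $\mathbb R^l$ form a space of dimension at most $l^j\le Q$. Suppose the tensors $u_i^{\otimes j}$ drawn so far do not span it. Then some nonzero homogeneous polynomial of degree $j$ vanishes at those $u_i$, and almost surely it does not vanish at the next one. So $u_1^{\otimes j},\dots,u_Q^{\otimes j}$ span the space almost surely. The vector $\Delta\xi_j(z)$ is linear in $z^{\otimes j}$ and vanishes at every $u_i$, so it vanishes identically.

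(b) Fix $j$. Let $\xi'(u)=\xi_j(u)\mathbf 1\{\|u\|_\infty\le L\}$, so that $\|\xi'\|^2\le R_0:=4L^{2K}$. Let $\Sigma=\mathbb E\,\xi'\xi'^\top$, and let $\hat\Sigma$ be its empirical version on $u_1,\dots,u_Q$.

We have $\Pr(\|u\|_\infty>L)\le2le^{-L^2/2}=9^{-K}/4$. By Cauchy–Schwarz and (F1), this event carries at most half of $\mathbb E\langle v,\xi_j(u)\rangle^2$. Therefore

$$\mathbb E\langle v,\xi_j(u)\rangle^2\le2v^\top\Sigma v\quad\text{for all }v.$$

We claim that $\Sigma\preceq2\hat\Sigma+\lambda I$ except with probability $1/(10K)$. This is trivial if $\lambda\ge R_0$. Otherwise, work in the span of the values of $\xi_j$, which has dimension at most $l^K$. Apply (F2) to

$$M_i=(\Sigma+\lambda I)^{-1/2}\big(\xi'(u_i)\xi'(u_i)^\top+\lambda I\big)(\Sigma+\lambda I)^{-1/2},\qquad\|M_i\|\le2R_0/\lambda .$$

This gives the claim with failure probability at most $l^Ke^{-Q\lambda/(16R_0)}=1/(10K)$.

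Take a union bound over $j$. The vector $v=\Delta^\top a$ satisfies $v^\top\hat\Sigma v=0$ and $\|v\|\le2\|a\|$, which proves (b). ∎

**Proof of Theorem 1.** Let $h=\lceil k/2\rceil+C_0$ and $K=2h$, where $C_0$ is a large integer constant. Then $r^K\le r^{2C_0}\epsilon$.

*Deterministic tuner.* Probe a set of $\binom{l+K}K\le2l^K$ points that is unisolvent for polynomials of degree at most $K$. This determines $\sum_{j\le K}r^j\zeta_j$ to any desired accuracy. Hence it determines $F$ uniformly to within $Cr^K\le\epsilon/2$, and we minimize the approximation. The number of runs is at most $2(K+1)l^K\le l^{k+C}$.

*Parameters of Algorithm 1.* By Lemma 1, there is an instance-independent grid $\mathcal Z$ with $\min_{\mathcal Z}F\le\min F+\epsilon/4$ and $\ln|\mathcal Z|\le Ckl$. For a large constant $C_2$, put

$$B=\lceil8\ln(10|\mathcal Z|)\rceil,\qquad Q=\big\lceil(C_2\,l(k+\ln l))^{h+1}\big\rceil.$$

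Condition on a first batch $u_1,\dots,u_Q$ for which Lemma 2 holds.

*Bias.* From $\zeta=w+r\hat UZ\zeta+r\Delta Z\zeta$ we get

$$y^*-\hat y(z)=D(z)(I-r\hat UZ)^{-1}\sum_{j\ge1}r^j\Delta\xi_j(z).$$

By Lemma 2(a), this vector has norm at most $Cr^h$. Expand $f$ at $\hat y(z)$, use $\|a(z)\|\le C$, and drop the terms with $j>K$:

$$\Big|F(z)-f(\hat y(z))-\sum_{j=1}^Kr^j\langle a(z),\Delta\xi_j(z)\rangle\Big|\le Cr^{2h}\le\epsilon/8 .$$

By (3), the sum on the left equals $\mathbb ES_i(z)$.

*Variance.* Cauchy–Schwarz, (F1), (3) and Lemma 2(b) give

$$\mathbb E\big[W_j(u,z)^2\langle a(z),\Delta\xi_j(u)\rangle^2\big]\le 9^j\,l^j\cdot8\lambda\|a(z)\|^2.$$

By Minkowski's inequality, $\mathbb ES_i(z)^2\le C(9l)^K\lambda$. By Chebyshev's inequality, each group mean has squared error at most

$$\frac{C(9l)^K\lambda B}{Q}\le\frac{C(9lL^2)^K\,k^2\,l\ln l}{Q^2}$$

with probability at least $3/4$. Since $L^2\le C(k+\ln l)$ and $r^K\le\epsilon$, this is at most $(\epsilon/8)^2$ when $C_2$ is large. By Hoeffding's inequality, the median obeys the same bound except with probability $e^{-B/8}\le1/(10|\mathcal Z|)$.

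Thus $|\hat F-F|\le\epsilon/4$ on all of $\mathcal Z$, with overall probability at least $4/5$. The output is $\epsilon$-optimal as long as this error is at most $3\epsilon/8$. The number of runs is at most $2Q(K+1)$, which is within the stated bound.

*Positive $\mu$.* In step 2, choose the contraction $\hat U$ that minimizes the largest residual on the approximate probes. Since $U$ is a candidate, the tuner can ensure $\|\Delta\xi_j(u_i)\|\le\tau$ for any prescribed $\tau>0$, using a value of $\mu$ that depends only on $\tau$ and the first batch.

In Lemma 2(a), the error on the cube is then at most $\tau$ times a number determined by $u_1,\dots,u_Q$. In Lemma 2(b), we have $v^\top\hat\Sigma v\le\tau^2\|a\|^2$. So a small enough $\tau$ changes only the constants above, and $\hat U$ remains independent of the second batch.

For $i>Q$, the probe error changes $S_i(z)$ by at most $\mu$ times a known function of $u_i$. Choose $\mu$ for that probe so that the change is at most $\epsilon/8$. The median of means then moves by at most $\epsilon/8$, which the error budget allows. None of the values of $\mu$ depends on an answer. ∎

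### A.3 Proof of Lemma 3

*The spaces.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $e_0=n^{-1/2}(1,\dots,1)$. Put $V_0=\mathbb R$ and $V_j=(e_0^\perp)^{\otimes j}$. For $1\le j\le J$, layer $j$ is the space

$$E_j=V_{j-1}\otimes\mathbb R^n=(V_{j-1}\otimes e_0)\oplus V_j .$$

Party $(j,m)$ owns the subspace $V_{j-1}\otimes e_m$. One last party owns $E_{J+1}$, a copy of $V_J$, which has dimension $d$. Use an orthonormal basis of each party's subspace as its coordinates. Each unused party receives one zero column and plays no role.

*The data.* Define a symmetric contraction $U$ on $E_1\oplus\dots\oplus E_{J+1}$ by three rules:

- $Ue_0=-e_0$ for $e_0\in E_1$.
- For $j<J$, $U$ exchanges $v\in V_j\subset E_j$ with $v\otimes e_0\in E_{j+1}$.
- On $V_J\oplus E_{J+1}$, $U$ is one half of the map that exchanges the two copies of $V_J$.

Let $H=\omega^{-1}(U)$, $A=H^{1/2}$ and $b=e_0/2$. Then $He_0=e_0$, so $A^\top b=b$ and $w=\theta e_0$. Let $y_\circ$ be the component in $E_{J+1}$.

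(a) $Z$ preserves every layer, and $U$ moves a vector by at most one layer. So $\zeta_j$ has no component in $E_{J+1}$ for $j<J$. By (2), $\|\psi(x)\|\le r^J/(1-r)=C_1\rho$.

(b) Let $\sigma_1,\dots,\sigma_J$ be nonconstant rows of the Sylvester Hadamard matrix of order $n$. Give layer $j$ the coordinates $z_{(j,\cdot)}=\sigma_j$, and give the last party $z=0$.

Because $\sigma_j\perp e_0$, the map $Z$ sends $v\otimes e_0\in E_j$ to $v\otimes\sigma_j/\sqrt n\in V_j$. Then $U$ passes this vector to the next layer. Thus $\zeta_J=\frac\theta2\phi\in E_{J+1}$, where $\phi=n^{-J/2}\sigma_1\otimes\dots\otimes\sigma_J$, and $\zeta_j=0$ for $j>J$. Hence

$$\psi=\frac{1-\theta}{2\theta}\cdot r^J\cdot\frac\theta2\,\phi=\rho\phi.$$

The $d$ possible vectors $\phi$ are orthonormal.

(c) Let $P$ project onto $E_{J+1}$, and put $H'=H+\eta P$. On the invariant subspace $V_J\oplus E_{J+1}$, the largest eigenvalue of $H$ is $\omega^{-1}(-1/2)<1$. So $0\preceq H'\preceq I$ whenever $\eta\le\eta_0:=\min\{1/2,\,1-\omega^{-1}(-1/2)\}$. Also $H'e_0=e_0$.

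Take the direct sum of the instances $(H^{1/2},b)$ and $(H'^{1/2},b)$, with each party owning its coordinates in both. The label vector has norm $1/\sqrt2$. We keep $y_\circ$ in the first summand, so (a) and (b) are unaffected.

The trained model is $(y,y')$, where $y=(H+X)^{-1}b$ and $y'=(H'+X)^{-1}b$. Let $\Lambda=\langle b,y-y'\rangle$. Since $y-y'=\eta(H'+X)^{-1}Py$, we have

$$\Lambda=\eta\langle y',Py\rangle=\eta\|\psi\|^2-\eta\langle y-y',Py\rangle,\qquad\|y-y'\|\le\eta\|\psi\|/\gamma .$$

This proves (c). ∎

### A.4 Proof of Lemma 4

*The distribution.* Fix $\delta\in(0,1/2)$ with $100\delta<c_0\nu^2/4$. Put

$$c_\nu=\min\{\delta^2/16,\ \nu^2/4\},\qquad M=\lceil e^{100\delta d}\rceil,\qquad\beta=16d.$$

For a uniform unit vector $u\in\mathbb R^n$, let

$$\Phi_n(t)=\mathbb E e^{tu_1}=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\;n(n+2)\cdots(n+2j-2)} .$$

Under $\mathbb P_0$, let $O$ be Haar distributed, let $s$ be uniform on $\{1,\dots,d\}$, and let the $v_i$ be uniform unit vectors, all independent. The required distribution $\mathbb P_1$ has density

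$$\mathcal L=\frac1M\sum_{i=1}^M\frac{e^{\beta\langle v_i,O\phi_s\rangle}}{\Phi_d(\beta)}\le e^\beta$$

with respect to $\mathbb P_0$.

*The planted direction.* By (F3), the sphere is covered by $5^d$ caps congruent to $\{u_1\ge7/8\}$. Hence $\Phi_d(\beta)\ge5^{-d}e^{7\beta/8}$. On the event $\max_i\langle v_i,O\phi_s\rangle<3/4$ we therefore have $\mathcal L\le(5/e^2)^d$. So this event has $\mathbb P_1$-probability $o(1)$.

*The conditional density.* Write $o_t=Op_t$ and $\alpha_t=\langle p_t,\phi_s\rangle$. Let $\mathcal F_t$ be generated by $s$, the $v_i$, and $o_1,\dots,o_t$.

Under $\mathbb P_0$ and given $\mathcal F_t$, $O$ is a uniform isometry from $\{p_1,\dots,p_t\}^\perp$ to $\{o_1,\dots,o_t\}^\perp$. This has two consequences. First, $(o_1,\dots,o_T)$ is a uniform orthonormal frame independent of the $v_i$. Second,

$$\mathcal L_t:=\mathbb E_0[\mathcal L\mid\mathcal F_t]=\frac1M\sum_{i}\chi_{t,(\alpha_1,\dots,\alpha_t)}(v_i).$$

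Here, for $a\in\mathbb R^t$ and a uniform unit vector $u\perp o_1,\dots,o_t$,

$$\chi_{t,a}(v)=\frac1{\Phi_d(\beta)}\,\mathbb E_u\exp\Big(\beta\Big\langle v,\ \sum_{j\le t}a_jo_j+\sqrt{1-\|a\|^2}\,u\Big\rangle\Big).$$

*The decoys keep this density bounded.* Fix the frame, $t\le T$, and $a$ with $\|a\|\le\delta$. The mean of $\chi_{t,a}(v)$ over uniform $v$ is $1$. Comparing the series term by term, and using $t\le\delta d$, gives

$$\Phi_{d-t}(\beta)\le\Phi_d\big(\beta\sqrt{d/(d-t)}\big)\le e^{\beta\delta}\,\Phi_d(\beta).$$

Hence $0\le\chi_{t,a}\le e^{2\beta\delta}=e^{32\delta d}$. By Hoeffding's inequality, $\frac1M\sum_i\chi_{t,a}(v_i)>2$ has probability at most $\exp(-2e^{36\delta d})$.

On the ball $\|a\|\le\delta$, the function $a\mapsto\ln\chi_{t,a}(v)$ is $2\beta$-Lipschitz. This ball has a $1/(4\beta)$-net of size at most $(129d)^d$. Let $\mathcal B$ be the event that $\frac1M\sum_i\chi_{t,a}(v_i)>4$ for some $t\le T$ and some $\|a\|\le\delta$. A union bound over the nets gives

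$$e^\beta\,\mathbb P_0(\mathcal B)\le e^{16d}(d+1)(129d)^d\exp(-2e^{36\delta d})=o(1).$$

*Stopping.* Let $\tau$ be the largest $t\le T$ with $\alpha_1^2+\dots+\alpha_t^2\le\delta^2$. It is a stopping time, because $\alpha_{t+1}$ is $\mathcal F_t$-measurable. The event

$$\mathcal E=\{\tau<T\}\cup\{\tau=T,\ \max_i\|\Pi v_i\|>\nu\}$$

belongs to $\mathcal F_\tau$, and $\mathcal L_\tau\le4$ outside $\mathcal B$. Hence

$$\mathbb P_1(\mathcal E)=\mathbb E_0[\mathcal L_\tau\mathbf 1_{\mathcal E}]\le4\,\mathbb P_0(\mathcal E)+o(1).$$

Under $\mathbb P_0$ the queries are independent of $s$, so $\mathbb E_0\sum_{t\le T}\alpha_t^2=T/d$. Markov's inequality gives $\mathbb P_0(\tau<T)\le1/16$. Also $\Pi$ is independent of the $v_i$, and the mean of $\|\Pi v_i\|$ is at most $\sqrt{T/d}\le\nu/2$. By (F3),

$$\mathbb P_0\big(\max_i\|\Pi v_i\|>\nu\big)\le2Me^{-c_0\nu^2d/4}=o(1).$$

Thus $\mathbb P_1(\mathcal E)\le1/4+o(1)$. Both conclusions of the lemma therefore hold with probability at least $3/4-o(1)$. ∎

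### A.5 Proof of Lemma 5

*The distribution.* Let $\Xi\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ be standard Gaussian, let $R$ be Haar orthogonal, and let $s$ be uniform, all independent. Put

$$Y=\nu\,\Xi+g\phi_s^\top,\qquad O_1=\frac Y{5\sqrt d},\qquad O_2=R\,(I-O_1^\top O_1)^{1/2}.$$

With probability $1-o(1)$, we have $\|\Xi\|\le3\sqrt d$, $\|g\|\le2\sqrt d$ and $\|Y\phi_s\|\ge\sqrt d/2$. On this good event, $O$ is a well-defined isometry and $\|O_1\phi_s\|\ge1/10$. Off it, let $O$ be any fixed isometry.

*The second component can be simulated.* The inner products

$$\langle O_2p_i,O_2p_j\rangle=\langle p_i,p_j\rangle-\langle O_1p_i,O_1p_j\rangle$$

determine the projection of $O_2p_t$ onto the span of the earlier vectors $O_2p_j$. They also determine the length of the remainder, whose direction is uniform because $R$ is Haar. So on the good event, the strategy is simulated by a randomized strategy that queries only $Y$. Extend this simulation arbitrarily to inconsistent answers, and fix its coins.

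*Second moment.* Let $\mathbb P_1$ be the law above, and let $\mathbb P_0$ be the law with $g=0$. Put $\alpha_t=\langle p_t,\phi_s\rangle/\nu$ and $o_t=Yp_t/\nu$. Given $s$, $g$ and the past, $o_t\sim\mathcal N(\alpha_tg,I)$.

Let $\tau$ be the largest $t\le T$ with $\sum_{j\le t}\alpha_j^2\le d^{-1/2}$. As in Appendix A.4, it is a stopping time. The likelihood ratio of $(s,o_1,\dots,o_\tau)$ is $\mathbb E_g\mathcal L^g$, where

$$\mathcal L^g=\exp\sum_{t\le\tau}\big(\alpha_t\langle g,o_t\rangle-\alpha_t^2\|g\|^2/2\big),\qquad\mathbb E_0\mathcal L^g=1 .$$

For an independent copy $g'$, we have $\mathcal L^g\mathcal L^{g'}\le\mathcal L^{g+g'}e^{|\langle g,g'\rangle|/\sqrt d}$. Hence

$$\mathbb E_0(\mathbb E_g\mathcal L^g)^2\le2\,\mathbb Ee^{\langle g,g'\rangle/\sqrt d}=2(1-1/d)^{-d/2}\le4 .$$

Under $\mathbb P_0$ the queries are independent of $s$, so Markov's inequality gives $\mathbb P_0(\tau<T)\le T/(\nu^2\sqrt d)$. Take $c_\nu=\nu^2/64$. By Cauchy–Schwarz, $\mathbb P_1(\tau<T)\le1/4$.

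If $\tau=T$, every unit vector $p$ in the span of the queries has $|\langle p,\phi_s\rangle|\le\nu$. On the good event this gives $\|Yp\|\le3\nu\sqrt d+2\nu\sqrt d$, that is, $\|O_1p\|\le\nu$. So both conclusions hold with probability at least $3/4-o(1)$. ∎

### A.6 Proof of Theorem 2

*Reduction to queries.* For an integer $1\le J\le k$ chosen below, let $n$ be the largest power of two with $Jn+1\le l$. Since $l\ge8k$, we have $n-1\ge l/(4k)\ge2$. Thus

$$d\ge\Big(\frac l{4k}\Big)^J\ge2^J.\tag{4}$$

Take the instance of Lemma 3 and an isometry $O:\mathbb R^d\to\mathbb R^{d'}$. Replace the columns $A_\circ$ that belong to $y_\circ$ by $A_\circ O^\top$. This preserves $\|A\|$. These coordinates all carry the same ridge coefficient, so the trained model changes only in that $\psi(x)$ becomes $O\psi(x)$.

We reveal the unrotated instance to the tuner. Then a run amounts to one query to $O$. Treat the output $\hat x$ as one more run, and orthonormalize the queries, replacing any redundant query by a new direction. A tuner with $N$ runs becomes a strategy with $T=N+1$ queries whose span contains $\psi(\hat x)$.

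*The validation objective for (a) and (b).* For a closed convex set $\mathcal K\subset\mathbb R^{d'}$ containing $0$, let

$$f(y)=\frac\eta2\operatorname{dist}(y_\circ,\mathcal K)^2+\frac14\big(\Lambda(y)-1\big)^2 .$$

This function is convex and satisfies Assumption 1. If $\mathcal K$ is a subspace, it is a least-squares loss. Put

$$G(v)=\tfrac12\|v\|^2-\tfrac12\operatorname{dist}(v,\mathcal K)^2=\max_{p\in\mathcal K}\big(\langle p,v\rangle-\tfrac12\|p\|^2\big).$$

By Lemma 3(c), the term $-\Lambda/2$ cancels $\frac\eta2\|\psi\|^2$ up to second order in $\eta$. Using Lemma 3(a) to bound the remainders, we obtain

$$\Big|F(x)-\frac14+\eta\,G(O\psi(x))\Big|\le C\eta^2\rho^2\quad\text{for all }x,\tag{5}$$

where $C$ does not depend on $\eta$. Fix a constant $\eta$ so small that the right side is at most $\eta\rho^2/1600$. Put $\nu=1/(20C_1)$.

(a) Draw the instance from Lemma 4, with $\mathcal K=\rho\operatorname{conv}\{0,v_1,\dots,v_M\}$. Suppose $T\le c_\nu d$, and fix the tuner's coins. With probability at least $1/2$,

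$$G(O\psi(x^s))\ge\Big(\frac34-\frac12\Big)\rho^2=\frac{\rho^2}4,\qquad G(O\psi(\hat x))\le\rho\cdot\nu\cdot C_1\rho=\frac{\rho^2}{20}.$$

By (5), $F(\hat x)-F(x^s)\ge\eta\rho^2/800\ge c\,r^{2J}$. This exceeds $\epsilon=r^k$ when $J=\lfloor k/2\rfloor-C'$ for a large integer constant $C'$.

Averaging over the coins, the tuner fails with probability at least $1/2$ on some instance. So a successful tuner has $N+1>c_\nu d$. For $k\ge C$, (4) makes $d$ large enough for Lemma 4 and gives $N\ge(l/(4k))^{k/2-C}$.

(b) Use Lemma 5 with the same $J$ and with $\mathcal K=\mathbb R^d\oplus0$. Then $G(Op)=\frac12\|O_1p\|^2$. If $T\le c_\nu\sqrt d$, then with probability at least $1/2$,

$$G(O\psi(x^s))\ge\frac{\rho^2}{200},\qquad G(O\psi(\hat x))\le\frac{\nu^2C_1^2\rho^2}2=\frac{\rho^2}{800}.$$

Again (5) gives a gap of at least $\eta\rho^2/800>\epsilon$. So $N+1>c_\nu\sqrt d$, and (4) gives the claim.

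(c) Fix a unit vector $v\in\mathbb R^d$ and let $f(y)=\frac12(\langle v,y_\circ\rangle-1)^2$. Suppose $T\le d/2$. Answer the queries $p_t$ with orthonormal vectors $o_t\perp v$.

The squared projections of $\phi_1,\dots,\phi_d$ onto the span of the queries sum to $T$. So some $\phi_s$ has a component $\phi^\perp$, orthogonal to all queries, with $\|\phi^\perp\|^2\ge1/2$. Choose an orthogonal $O$ with $Op_t=o_t$ for all $t$ and $O\phi^\perp=\|\phi^\perp\|v$.

This instance is consistent with every answer. On it,

$$F(\hat x)=\tfrac12,\qquad F(x^s)=\tfrac12\big(1-\rho\|\phi^\perp\|\big)^2\le\tfrac12-\tfrac\rho4 .$$

The gap exceeds $\epsilon$ when $J=\lfloor k\rfloor-C'$. Hence $N+1>d/2$, and (4) completes the proof. ∎
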